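# Decentralized Supervisory Control for Behavior Composition: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study behavior composition without a central controller. All local supervisors see the target's requests, and they exchange no messages. Each available behavior is operated by one supervisor and observed by a set of supervisors, its *zone*, which includes the operator. An architecture lists the permitted operator–zone pairs, at least one per supervisor, and each pair may carry any number of behaviors. We classify all such architectures. If any two zones are nested or disjoint, every solution can be pruned to a hierarchical one, and the problem is $(h+1)$-EXPTIME-complete, where $h$ is the nesting depth of the proper zones. For every other architecture the problem is undecidable, already for six behaviors, whether or not supervisors must be finite-state.

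## 1 Introduction

In this paper, we determine for which networks of local supervisors behavior composition can be solved algorithmically, and at what cost.

The composition problem asks for a controller that serves every request of a target module by delegating it to one of several nondeterministic devices [4]. That controller sees and commands all devices. Sardina, Patrizi and De Giacomo [16] replace it with local controllers, but let them share their information through broadcast messages.

Felli, Yadav and Sardina [5] showed that composition is nonblocking supervisory control of a particular discrete event system, the *composition plant*. They proposed using this link to import hierarchical and decentralized supervision. Unlike the centralized theory, however, decentralized supervision offers no general algorithm to borrow: the nonblocking problem is undecidable already for two supervisors [17, 18].

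We consider decentralized supervision of the composition plant in which requests are public and each device has one operator, who observes it. Call an architecture *laminar* if the sets of supervisors observing its devices are pairwise nested or disjoint. Our contributions are as follows.

- **A normal form** (Theorem 3). In a laminar architecture, every solution contains a hierarchical one, in which responsibility for each request descends a tree.
- **The exact complexity of every laminar architecture** (Theorems 6 and 7). With $h$ nested levels, the problem is $(h+1)$-EXPTIME-complete, and finite-state supervisors suffice.
- **Undecidability for every other architecture** (Theorem 8), provided that each supervisor may operate devices, and more than one.

The two notions proposed in [5] are thus tied together: in this model, decentralized composition is decidable exactly when observation is organized as a hierarchy. The hierarchy may branch. This differs from general distributed synthesis, where two processes with incomparable information already cause undecidability [6, 14]. Here any number of isolated sites can be handled, whereas two sites and a third that watches both cannot.

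## 2 Preliminaries

### 2.1 The Behavior Composition Problem

We follow [5]. A *behavior* is a finite transition system $\mathcal B=\langle B,A,b_0,\delta\rangle$, where $\delta(b,a)\subseteq B$. It *can execute* $a$ in $b$ if $\delta(b,a)\ne\emptyset$. A *system* is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of behaviors with disjoint state sets. A *target* is a deterministic behavior $\mathcal T=\langle T,A,t_0,\delta_t\rangle$, whose transition function may be partial.

A *step* $(a,j,b)$ records that request $a$ was delegated to $\mathcal B_j$, which moved to $b$. A *history* $w$ is a finite sequence of steps whose requests form a trace of $\mathcal T$ and whose steps with index $j$ form a trace of $\mathcal B_j$, for each $j$. The states reached are $st_t(w)$ and $st_j(w)$. A request is *legal* after $w$ if $\mathcal T$ can execute it in $st_t(w)$.

A central controller maps a history and a request to an index. It is a composition if, after every history it can produce, it delegates every legal request to a behavior that can execute it.

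**Theorem 1** ([4, 12]). *Deciding whether a central composition exists is EXPTIME-complete.*

We write $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. The class $k$-EXPTIME is deterministic time $\exp_k(\mathrm{poly})$. For $k\ge1$, it equals alternating space $\exp_{k-1}(\mathrm{poly})$ [3].

### 2.2 Supervisory Control of the Composition Plant

The composition plant of [5] generates each step as three events $a\cdot j\cdot b$, of which only $j$ is controllable. Its marked words are the histories. Any index may follow a request, but delegating to a behavior that cannot execute the request leads to an unmarked dead end.

In decentralized supervision [15], each supervisor observes some events and may disable some controllable ones. Any event that the plant allows and nobody disables may occur. The closed loop is *nonblocking* if each of its words extends to a marked word of the closed loop.

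## 3 Decentralized Behavior Composition

**Definition 1.** An *architecture* $\mathcal A$ consists of a finite nonempty set $I$ of supervisors and a set of *slots* $(i,Z)$, with $i\in Z\subseteq I$. Every supervisor is the first component of at least one slot. The sets $Z$ are the *zones*.

An *instance* over $\mathcal A$ is a system, a target, and a slot $(\mathrm{op}(j),\mathrm{zone}(j))$ for each behavior $\mathcal B_j$. A slot may receive any number of behaviors.

Supervisor $i$ controls the delegations $j$ with $\mathrm{op}(j)=i$. It observes all requests, as well as the delegations and outcomes of the behaviors with $i\in\mathrm{zone}(j)$.

For nonempty $u\subseteq I$, a step $(a,j,b)$ is *visible* to $u$ if $u\subseteq\mathrm{zone}(j)$. The *view* $w|u$ replaces each step of $w$ that is not visible to $u$ by its request alone.

**Definition 2.** A *team* $V$ gives each supervisor $i$ a function $V_i$ from its views and requests to subsets of $\{j:\mathrm{op}(j)=i\}$. The enabled delegations are
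$$V(w,a)=\bigcup_{i\in I}V_i(w|\{i\},a).$$
The set $H(V)$ is the least set containing the empty history such that $w\,(a,j,b)\in H(V)$ whenever $w\in H(V)$, $a$ is legal, $j\in V(w,a)$ and $b\in\delta_j(st_j(w),a)$.

The team is a *composition* if, for every $w\in H(V)$ and legal $a$, the set $V(w,a)$ is nonempty and all its members can execute $a$. It is *finite-state* if each $V_i$ is computed by a deterministic finite automaton reading the observed events.

A team is a composition precisely when its closed loop with the composition plant is nonblocking. If several delegations are enabled, the plant chooses among them. With one supervisor, we recover the problem of [5].

An architecture is *laminar* if any two zones are nested or disjoint. Its *height* is the largest $h$ for which there are zones $u_1,\dots,u_h$ with $I\supsetneq u_1\supsetneq\dots\supsetneq u_h$.

**Example 1.** A mine has two pits, 1 and 2, and a depot, 3. Each site operates its own machines. If both pits watch the depot, the slots are $(1,\{1\})$, $(2,\{2\})$ and $(3,\{1,2,3\})$. This architecture is laminar of height 1, although the pits have incomparable information.

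If instead the depot watches both pits, the slots are $(1,\{1,3\})$, $(2,\{2,3\})$ and $(3,\{3\})$. This architecture is not laminar.

Let $\mathrm{Comp}(\mathcal A)$ be the problem of deciding whether a given instance over $\mathcal A$ has a composition.

**Theorem 2 (Dichotomy).** *Fix an architecture $\mathcal A$.*

1. *If $\mathcal A$ is laminar of height $h$, then $\mathrm{Comp}(\mathcal A)$ is $(h+1)$-EXPTIME-complete, and every solvable instance has a finite-state composition.*
2. *Otherwise, $\mathrm{Comp}(\mathcal A)$ is $\Pi^0_1$-complete, and the existence of a finite-state composition is also undecidable.*

In particular, every architecture with two supervisors is decidable in 2-EXPTIME. The next two sections prove the theorem.

## 4 Laminar Architectures

Fix a laminar architecture. The zones, together with $I$, form a tree under inclusion, with root $I$ and depth $h$. We call its members *nodes*. If $v\subseteq u$, then $w|v$ determines $w|u$.

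Let $\mathrm{post}(j)$ be the least node containing $\mathrm{op}(j)$. Then $\mathrm{post}(j)\subseteq\mathrm{zone}(j)$, and the operator's view is exactly $w|\mathrm{post}(j)$. For every team $V$, it follows that:

> $(*)$ For $w\in H(V)$, whether $j\in V(w,a)$, and whether $w\,(a,j,b)\in H(V)$, depend on $w$ only through $w|\mathrm{post}(j)$.

### 4.1 From Teams to Dispatchers

**Definition 3.** A *dispatcher* $D$ gives each node $u$ a partial function $D_u(w|u,a)$. Its value is either a child of $u$ or an index $j$ with $\mathrm{post}(j)=u$. The *route* of $(w,a)$ starts at the root and follows these values. The dispatcher enables $j$ exactly when the route ends in $j$.

A route ending in $j$ visits exactly the nodes containing $\mathrm{post}(j)$. The operator of $j$ knows the views of all these nodes, so it can tell whether the route ends in $j$. Hence a dispatcher is a team, and routing requires no messages.

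The key property of dispatchers is that different branches are independent, given the view of their parent.

**Lemma 1 (Splicing).** *Let $D$ be a dispatcher, $c$ a child of $u$, and $w,w'\in H(D)$ with $w|u=w'|u$. Then some $w''\in H(D)$ has the views of $w$ at all nodes $v\subseteq c$, and the views of $w'$ at all other nodes.*

*Proof.* Call a step $(a,j,b)$ *inner* if $\mathrm{post}(j)\subseteq c$. Equivalently, its route visits $c$. This is determined by $a$ and the $u$-view of the preceding history, so $w$ and $w'$ have inner steps at the same positions. Let $w''$ take its inner steps from $w$ and its other steps from $w'$.

Consider the steps of $w$ and $w'$ at one position. They have the same request. If either is visible to $u$, they are equal. Otherwise neither of their zones contains $u$, and laminarity leaves two cases.

- The steps are inner. Their zones meet $c$, so they are contained in $c$. Neither step is visible to a node $v\not\subseteq c$.
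- The steps are not inner. Their zones are not contained in $c$, so they are disjoint from $c$. Neither step is visible to a node $v\subseteq c$.

Thus every prefix of $w''$ has the required views. By $(*)$ and induction on length, $w''\in H(D)$. ∎

**Theorem 3 (Normal form).** *In a laminar architecture, for every composition $V$ there is a dispatcher $D$ that is a composition and satisfies $H(D)\subseteq H(V)$.*

*Proof.* We define $D$ by induction on the length of views. Suppose it is defined below length $\ell$, and that its set $H_\ell$ of histories of length $\ell$ lies in $H(V)$. Fix a request $a$, and consider only histories after which $a$ is legal.

For a node $u$ and a view $x$, let $H_{u,x}=\{w\in H_\ell:w|u=x\}$. Call $(u,x)$ *liable* if this set is nonempty and, for each of its members $w$, some $j\in V(w,a)$ has $\mathrm{post}(j)\subseteq u$. Since $V$ is a composition, every pair $(I,w|I)$ is liable.

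Let $(u,x)$ be liable. If $V$ enables an index $j$ with $\mathrm{post}(j)=u$ at one member of $H_{u,x}$, it does so at all of them, by $(*)$. In that case, set $D_u(x,a)=j$.

Otherwise, we claim that there is a single child $c$ such that, at every member of $H_{u,x}$, some enabled index has its post within $c$. Suppose not, and choose a counterexample $w_c$ for each child $c$. Start from any member of $H_{u,x}$ and apply Lemma 1 once per child. We obtain a member that has the views of $w_c$ within $c$, simultaneously for all children. By $(*)$, no index with post within $u$ is enabled there. This contradicts liability.

Set $D_u(x,a)=c$ for such a child. Since the view of $c$ determines that of $u$, the pair $(c,w|c)$ is liable for every $w\in H_{u,x}$.

Every route therefore passes through liable pairs and ends in a member of $V(w,a)$. That behavior can execute $a$, and $H_{\ell+1}\subseteq H(V)$. ∎

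**Corollary 1.** *Suppose that there are at least two supervisors, and each operates and observes just one behavior. If a composition exists, there is one whose delegations depend only on the sequence of requests.*

*Proof.* The root sees only requests, and each leaf has only one index to choose. ∎

### 4.2 From Dispatchers to Finite Supervisors

We now reduce the existence of a dispatcher to a finite game with perfect information. The following notions are defined from the leaves upward.

An *estimate* $\kappa$ at node $u$ consists of:

- a state $\kappa[j]\in B_j$ for each $j$ with $\mathrm{zone}(j)=u$; and
- a nonempty set $\kappa[c]$ of estimates at $c$, for each child $c$ of $u$.

Let $K_u$ be the set of estimates at $u$. The initial estimate $\kappa^0_u$ has the initial states and the sets $\{\kappa^0_c\}$. We write $\kappa[j:=b]$ and $\kappa[c:=E]$ for the result of replacing one component.

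**Definition 4.** Fix a request $a$ and $\kappa\in K_u$. A *plan* $\pi$ for $\kappa$ has two associated sets, $\mathrm{Pre}(\pi)$ and $\mathrm{Out}(\pi)$, of pairs $(\lambda,\kappa')$. Here $\kappa'\in K_u$, and the label $\lambda$ is an index or the symbol $\mathsf{done}$. A plan has one of two forms.

1. It is an index $j$ with $\mathrm{post}(j)=u$. Then $\mathrm{Pre}(\pi)=\{(j,\kappa)\}$.
2. It is a child $c$, together with a plan $\pi_\eta$ for every $\eta\in\kappa[c]$. Put
$$E_\lambda=\{\eta':(\lambda,\eta')\in\mathrm{Out}(\pi_\eta)\text{ for some }\eta\in\kappa[c]\}.$$
Then $\mathrm{Pre}(\pi)=\{(\lambda,\kappa[c:=E_\lambda]):E_\lambda\neq\emptyset\}$.

The set $\mathrm{Out}(\pi)$ is obtained from $\mathrm{Pre}(\pi)$ by replacing each pair $(j,\hat\kappa)$ with $\mathrm{zone}(j)=u$ by the pairs
$$(\mathsf{done},\hat\kappa[j:=b]),\qquad b\in\delta_j(\kappa[j],a).$$
We admit $\pi$ as a plan only if all these sets $\delta_j(\kappa[j],a)$ are nonempty.

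A label $j$ thus travels up from the post of $j$ to its zone, where the behavior's state is stored. In $\mathrm{Out}(\pi)$, an index label satisfies $\mathrm{zone}(j)\supsetneq u$. At the root, every outcome is labeled $\mathsf{done}$.

The *estimate game* has positions $T\times K_I$ and starts at $(t_0,\kappa_I^0)$. At $(t,\kappa)$, the adversary picks a request $a$ available in $t$. The controller picks a plan $\pi$ for $\kappa$ and $a$, and loses if there is none. The adversary picks $(\mathsf{done},\kappa')\in\mathrm{Out}(\pi)$, and play continues at $(\delta_t(t,a),\kappa')$. The controller wins if it never loses.

**Theorem 4 (Soundness).** *If the controller wins the estimate game, there is a finite-state dispatcher that is a composition.*

*Proof.* Fix a positional winning strategy. Along a history $w$, we maintain an estimate $\kappa_u$ at each node, starting from $\kappa_u^0$, such that:

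- the position $(st_t(w),\kappa_I)$ is winning;
- $\kappa_c\in\kappa_u[c]$ whenever $c$ is a child of $u$; and
- $\kappa_u[j]=st_j(w)$ whenever $\mathrm{zone}(j)=u$.

On a legal request $a$, the strategy supplies the root's plan $\pi_I$. If $\pi_u$ selects a child $c$, the route moves to $c$, and $\pi_c$ is the subplan for $\kappa_c$. The route ends in some index $j$.

The label $j$ occurs in $\mathrm{Pre}(\pi_u)$ at every node from $\mathrm{post}(j)$ up to $\mathrm{zone}(j)$. Since the plan at $\mathrm{zone}(j)$ is admitted, $\mathcal B_j$ can execute $a$. Let $b$ be the resulting state.

For $u$ on the route, put $\lambda_u=j$ if the step is visible to $u$, and $\lambda_u=\mathsf{done}$ otherwise. Node $u$ takes the unique pair $(\lambda_u,\hat\kappa)\in\mathrm{Pre}(\pi_u)$. Its new estimate $\kappa'_u$ is $\hat\kappa[j:=b]$ if $u=\mathrm{zone}(j)$, and $\hat\kappa$ otherwise. Nodes off the route keep their estimates.

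The required pair exists at $\mathrm{post}(j)$. If it exists at a node $c$ with parent $u$, Definition 4 gives $(\lambda_u,\kappa'_c)\in\mathrm{Out}(\pi_c)$. So it exists at $u$, and $\kappa'_c\in\kappa'_u[c]$. At the root we obtain $(\mathsf{done},\kappa'_I)\in\mathrm{Out}(\pi_I)$. All three invariants are preserved.

The choice and update at $u$ use only the target state, the estimates at $u$ and its ancestors, and what $u$ sees of the current step. Hence we have defined a dispatcher. A supervisor needs to store only the target state, the pending request and the estimates at the nodes containing it. ∎

**Theorem 5 (Completeness).** *If a composition exists, the controller wins the estimate game.*

*Proof.* By Theorem 3, some dispatcher $D$ is a composition. For $w\in H(D)$, we define two notions from the leaves upward.

- The history $w$ *supports* $\kappa\in K_u$ if $\kappa[j]=st_j(w)$ whenever $\mathrm{zone}(j)=u$, and every set $\kappa[c]$ is covered at $w$.
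- For a child $c$ of $u$, a set $E\subseteq K_c$ is *covered at* $w$ if each of its members is supported by some $w'\in H(D)$ with $w'|u=w|u$.

Both depend only on $w|u$.

*Claim 1. Let $c$ be a child of $u$, and let $E\subseteq K_c$ be covered at $w$. If $we\in H(D)$, where $e=(a,j,b)$ and $\mathrm{post}(j)\not\subseteq c$, then $E$ is covered at $we$.*

We use induction on $c$, from the leaves. Let $\eta\in E$ be supported by $w'$ with $w'|u=w|u$. Lemma 1 gives $w''\in H(D)$ with the views of $w'$ within $c$ and those of $w$ elsewhere. Then $w''$ supports $\eta$. By $(*)$, we have $w''e\in H(D)$, and its $u$-view is that of $we$.

The step $e$ moves no behavior with zone $c$. By induction, each set $\eta[d]$ remains covered at $w''e$. So $w''e$ supports $\eta$, proving the claim.

*Claim 2. Let $w$ support $\kappa\in K_u$, let $a$ be legal, and let the route of $(w,a)$ visit $u$. There is a plan $\pi$ for $\kappa$ such that, for every $(\lambda,\kappa')\in\mathrm{Out}(\pi)$:*

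1. *If $\lambda=\mathsf{done}$, then $\kappa'$ is supported by some $w'(a,j,b)\in H(D)$ with $w'|u=w|u$ and $\mathrm{zone}(j)\subseteq u$.*
2. *If $\lambda=j$, then $\delta_j(st_j(w),a)\neq\emptyset$. For each $b$ in this set, $\kappa'$ is supported by some $w'(a,j,b)\in H(D)$ with $w'|u=w|u$.*

Again we use induction from the leaves. If $D_u(w|u,a)=j$, take the plan $j$. As $D$ is a composition, $\mathcal B_j$ can execute $a$, and every resulting $w(a,j,b)$ lies in $H(D)$. By Claim 1, all sets $\kappa[c]$ remain covered. This history supports $\kappa[j:=b]$ if $\mathrm{zone}(j)=u$, and $\kappa$ otherwise, as required.

Suppose instead that $D_u(w|u,a)=c$. Each $\eta\in\kappa[c]$ is supported by a history with $u$-view $w|u$, and its route on $a$ also visits $c$. Induction gives a plan $\pi_\eta$. Let $\pi$ consist of $c$ and these plans, and consider a pair $(\lambda,\hat\kappa)\in\mathrm{Pre}(\pi)$, where $\hat\kappa=\kappa[c:=E_\lambda]$.

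- If $\lambda=\mathsf{done}$, the members of $E_\lambda$ are supported by histories whose last step has its zone within $c$. They all have the $u$-view $(w|u)\,a$.
- If $\lambda=j$, then $u\subseteq\mathrm{zone}(j)$, so $w|u$ determines the state of $\mathcal B_j$. By induction, $\mathcal B_j$ can execute $a$ there. Fix any outcome $b$. The members of $E_\lambda$ are supported by histories that all have the $u$-view $(w|u)\,(a,j,b)$.

In either case, take one of these histories, $w'e$. The set $E_\lambda$ is covered at $w'e$. Moreover, $w'$ supports $\kappa$ and $e$ is routed through $c$. By Claim 1, the sets $\kappa[d]$ with $d\neq c$ are also covered at $w'e$. Hence $w'e$ supports $\hat\kappa[j:=b]$ if $\lambda=j$ and $\mathrm{zone}(j)=u$, and supports $\hat\kappa$ otherwise. Thus $\pi$ is admitted and has both properties. This proves Claim 2.

Finally, the empty history supports $\kappa_I^0$. By Claim 2 at the root, the controller can keep play among the positions $(st_t(w),\kappa)$ such that $w$ supports $\kappa$. It never lacks a plan there. ∎

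**Theorem 6.** *For a fixed laminar architecture of height $h$, one can decide whether a composition exists, and construct a finite-state one if so, in time $\exp_{h+1}(\mathrm{poly})$. If the number of behaviors is bounded by a constant, time $\exp_h(\mathrm{poly})$ suffices.*

*Proof.* Let $P_u$ be the largest number of plans for one estimate at $u$ and one request. With $c$ ranging over the children of $u$,
$$|K_u|\le\prod_{\mathrm{zone}(j)=u}|B_j|\cdot\prod_c2^{|K_c|},\qquad P_u\le n+\sum_cP_c^{|K_c|}.$$
At a leaf, $|K_u|$ is at most exponential, and it is polynomial if $n$ is bounded. Each level adds at most one exponential to these bounds. Safety games are solvable in time polynomial in their size, so the result follows from Theorems 4 and 5. ∎

## 5 Lower Bounds

Available behaviors never synchronize, and there is no separate specification relating their states. Both reductions therefore need a way for one behavior to check the others.

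Let $R$ be a deterministic behavior, the *referee*. A *handshake* between $R$ and another behavior $B$, over values $\gamma_1,\dots,\gamma_g$, is the fixed request sequence
$$(B,\gamma_1)\ \cdots\ (B,\gamma_g)\ \#.$$
Only $B$ and $R$ have the actions $(B,\gamma)$, and only $R$ has $\#$. The referee remembers the last of these requests that it executed and any single one that it missed. It can execute $\#$ only if it missed exactly one. This takes polynomially many states.

Under a composition, exactly one request $(B,\gamma)$ therefore goes to $B$, and $R$ learns $\gamma$. We say that $B$ *announces* $\gamma$. The referee can also *demand* a condition on the values it has learned, by having no $\#$-transition when the condition fails. A composition must meet every demand.

In particular, suppose the values are the states of $B$, and the only handshake transition in state $\gamma$ is a loop on $(B,\gamma)$. Then $B$ must announce its current state. We call such a behavior *truthful*.

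### 5.1 The Cost of Each Level

**Theorem 7.** *Fix a laminar architecture of height $h$. Then $\mathrm{Comp}(\mathcal A)$ is $(h+1)$-EXPTIME-hard. If $h\geq1$, then moreover:*

1. *it is $h$-EXPTIME-hard for instances with $2h+1$ behaviors;*
2. *there are solvable instances of size polynomial in $m$ for which every finite-state composition has a supervisor with at least $\exp_{h+1}(m)$ states.*

*Proof.* If $h=0$, all supervisors see everything, and Theorem 1 applies. Assume $h\ge1$.

**Ring machines.** A *ring machine* is a deterministic finite transducer that reads a symbol $x_t$ and writes a symbol $y_t$ at each time $t\ge0$. Its input is *honest for $N$* if
$$x_0\cdots x_{N-1}=\triangleright\,\square^{N-1}\qquad\text{and}\qquad x_{t+N}=y_t\ \text{ for all }t.$$
On such an input, the machine circles a tape of $N$ cells.

We use two machines over a common alphabet $\Gamma$, which we identify with a cyclic group.

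The fixed machine $\mathit{Cnt}$ treats $\triangleright$ and $\square$ as a marked and an unmarked zero. In each lap it increments a binary number, preserving the mark. It *rings* when it reaches the mark with a carry left over. On honest input, it reads all $2^N$ numbers and first rings at time $N2^N$.

The machine $M$ also reads, at each time, a user's bit followed by a player's bit, and it has a rejecting state. Take a halting alternating Turing machine with space bound $\exp_h(\mathrm{poly})$ and an input word. In polynomial time we can compute $M$ and a unary number $m$ with the following property. For every $N\geq\exp_h(m)$, the player can avoid rejection on honest input iff the word is accepted.

This is the usual simulation on a circular tape. The machine $M$ writes the initial configuration in its first lap. It then simulates one move per lap, buffering a constant number of cells and using the two bits for universal and existential choices.

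**The instance.** Choose zones $u_1,\dots,u_h$ with $I=u_0\supsetneq u_1\supsetneq\dots\supsetneq u_h$. Choose $s_k\in u_k\setminus u_{k+1}$ for $k<h$, and let $(s_h,u_h)$ be a slot. Thus $s_k\in u_l$ iff $l\le k$. The behaviors are as follows.

- For $1\le k\le h$, a truthful *coin* $X_k$ lies in a slot with zone $u_k$. Its state is a *flag* in $\{0,1\}$ and a *pad* in $\Gamma$. An action $\mathsf{toss}_k$, which only $X_k$ has, can lead to any state.
- For $0\le k<h$, a one-state behavior $O_k$ lies in any slot operated by $s_k$. It can announce any symbol of $\Gamma$. An announcement of $O_0$ also includes the player's bit.
- The referee $R$ and two-state behaviors $F_1,\dots,F_m$, initially 0, lie in slot $(s_h,u_h)$. A behavior $F_i$ can announce $(b,b')$ exactly in state $b$, and then moves to $b'$.

The target repeats one *cycle* forever. It first lets the user choose a bit, through one of two requests that only $R$ has. It then tosses all coins and issues handshakes with all the $X_k$, $O_k$ and $F_i$.

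Number the cycles from 0. Level 0 starts in cycle $\tau_0=0$. Level $k\geq1$ starts in the first cycle $\tau_k\ge\tau_{k-1}$ in which the flag of $X_k$ is 1, with $\tau_k=\infty$ if there is none.

For $k<h$, let $x^k_t$ be the symbol announced by $O_k$ in cycle $t$, minus the pad of $X_k$ if $k\ge1$. From cycle $\tau_k$ on, the referee feeds $x^k$ to $M$ if $k=0$, and to a copy of $\mathit{Cnt}$ otherwise. Let $y^k_t$ be the symbol written. For $1\le k<h$, let $\rho_k$ be the first cycle in which that copy rings.

The referee demands that the $F_i$ stay unchanged through cycle $\tau_h$, and perform a binary increment in each later cycle. It detects their first overflow in cycle $\rho_h=\tau_h+2^m$.

It also demands that $M$ never reject and that, for each $k<h$:

- **(a)** $x^k_t=\square$ for $t<\tau_k$;
- **(b)** if $\tau_{k+1}=\tau_k<\infty$, then $x^k_{\tau_k}=\triangleright$, and $x^k_t=\square$ for $\tau_k<t<\rho_{k+1}$;
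- **(c)** if cycle $\rho_{k+1}$ exists, then $x^k_{\rho_{k+1}}=y^k_{\tau_{k+1}}$.

Apart from handshake bookkeeping, the referee stores a machine state and a constant number of symbols and flags per level. As $h$ is fixed, the instance has polynomial size.

Put $N_h=2^m$ and $N_k=N_{k+1}2^{N_{k+1}}$ for $1\le k<h$. Then $N_1\ge\exp_h(m)$. Call level $k<h$ *honest* if (a) holds and $x^k$, from $\tau_k$ on, is honest for $N_{k+1}$. If a level $k\ge1$ is honest, then $\tau_k$ determines $x^k$, and $\rho_k=\tau_k+N_k$.

**From a winning strategy to a composition.** Each coin is enabled exactly when it can execute the request. For $k<h$, supervisor $s_k$ sees $X_1,\dots,X_k$, so it knows $\tau_k$ and its pad. It enables only the announcement that keeps level $k$ honest. Supervisor $s_0$ takes the player's bits from the winning strategy.

Supervisor $s_h$ sees all coins, so it can predict all these announcements. It operates the $F_i$ as required, and enables $R$ on the remaining requests. Every demand is met.

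**From a composition to a winning strategy.** Call an infinite closed-loop execution a *run* if each request $(O_k,\gamma)$ goes to $O_k$ whenever $O_k$ is enabled. Every sequence of user bits and toss outcomes occurs in some run.

We prove, for $k=h-1,\dots,0$, that level $k$ is honest in every run. Assume this for the levels strictly between $k$ and $h$. Then $\rho_{k+1}=\tau_{k+1}+N_{k+1}$ in every run.

Take a run $\sigma$. If $\tau_k=\infty$, honesty is just (a). Otherwise fix $t\ge\tau_k$, and choose a run $\sigma'$ as follows.

- The user bits and the outcomes of $X_1,\dots,X_k$ are those of $\sigma$.
- The flag of $X_{k+1}$ is 1 exactly in cycle $t$, and all higher flags are always 0.
- For $k<l<h$, each pad of $X_l$ is chosen so that the honest announcement of $O_l$ equals its announcement in $\sigma$.

The last choice is possible because the flags determine the honest sequence $x^l$. By the induction hypothesis, the behaviors $O_l$ with $l>k$ then perform the same steps in both runs. So do $X_1,\dots,X_k$, being truthful.

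Supervisors $s_0,\dots,s_k$ do not see the other coins, the $F_i$, or $R$. By induction on the number of requests, they have the same views in both runs, and $O_0,\dots,O_k$ perform the same steps. Hence $x^k$ and $y^k$ are the same in both runs.

Demand (c) in $\sigma'$ now gives $x^k_{t+N_{k+1}}=y^k_t$. For $t=\tau_k$, demand (b) gives the correct first lap. As $t$ was arbitrary, level $k$ is honest in $\sigma$.

Finally, fix all flags and pads to 0. Every $O_l$ with $l\ge1$ then always announces $\square$, so the announcements of $O_0$ are determined by the user bits seen so far. They define a strategy for the player. Level 0 is honest and $M$ never rejects, so this strategy wins. This proves $(h+1)$-EXPTIME-hardness.

**The remaining claims.** For claim 1, omit the $F_i$ and let $R$ count $N_h=m$ cycles itself. There remain $2h+1$ behaviors, and $N_1\ge\exp_{h-1}(m)$. The same reduction applies to alternating space $\exp_{h-1}(\mathrm{poly})$.

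For claim 2, take $M=\mathit{Cnt}$, ignoring the bits and never rejecting. The instance is solvable. Consider a run in which all flags, pads and user bits are 0. The state of $s_0$ at the start of a cycle determines all its later announcements. But $x^0$ contains all $N_1$-bit numbers, so it has at least $2^{N_1}\ge\exp_{h+1}(m)$ distinct suffixes. ∎

### 5.2 Crossing Zones

**Theorem 8.** *For every non-laminar architecture, $\mathrm{Comp}(\mathcal A)$ is $\Pi^0_1$-complete, and the existence of a finite-state composition is undecidable. Both hold for instances with six behaviors, four of them deterministic.*

*Proof.* By König's lemma, a composition exists iff, for every $\ell$, some team is correct for the first $\ell$ requests. Each of these conditions is decidable, so the problem is in $\Pi^0_1$.

For hardness, take a deterministic Turing machine started on a blank one-way infinite tape, with halting states *yes* and *no*. Write configurations as words over an alphabet $\Delta$, padded with any number of blanks. The sets $\mathit{Init}$ of initial configurations and $\mathit{Bad}$ of *no*-configurations are regular. The successor relation $\to$ between words of equal length is recognized by a finite automaton reading both words in parallel.

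An *invariant* is a set $J\subseteq\Delta^+$ that contains $\mathit{Init}$, is closed under $\to$, and avoids $\mathit{Bad}$. An invariant exists iff the machine does not halt in *no*. If it halts in *yes*, the padded configurations of its computation form a regular invariant.

**The instance.** Since the architecture is not laminar, there are zones $Z,Z'$ and supervisors
$$p\in Z\setminus Z',\qquad q\in Z'\setminus Z,\qquad r\in Z\cap Z'.$$
We use two truthful nondeterministic behaviors.

- The behavior $X$ has zone $Z$. On each request $\mathsf x$, it picks a letter of $\Delta$. On the first, it also picks a color $k\in\{0,1\}$. It thus spells a pair $(W,k)$. Its state records $k$, the last letter, and the states of deterministic automata for $\mathit{Init}$ and $\mathit{Bad}$.
- The behavior $Y$ has zone $Z'$. On each request $\mathsf y$, it picks two letters. On the first, it also picks $d\in\{0,1\}$. It thus spells a triple $(W_0,W_1,d)$. The triple is *valid* if either $d=0$ and $W_0=W_1$, or $d=1$ and $W_1\to W_0$. The state records $d$, the last pair of letters, and the state of a deterministic automaton for validity.

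Only $X$ has $\mathsf x$, and only $Y$ has $\mathsf y$. Their states *match* if the last letters of $W$ and $W_k$ agree.

Three one-state behaviors $P$, $Q$ and $R'$ are operated by $p$, $q$ and $r$. Their only actions are $\mathsf{ask}_p$, $\mathsf{ask}_q$ and $\mathsf{pass}$, respectively. Supervisor $r$ also operates the referee $R$. These four behaviors may lie in any slots of their operators.

The target issues one or more *rounds* $\mathsf{next}\cdot\mathsf x\cdot\mathsf y\cdot\mathsf{pass}$. It then issues either $\mathsf{audit}$ or $\mathsf{quiz}\cdot\mathsf{ask}_p\cdot\mathsf{ask}_q$. It finishes with a handshake with $X$ and one with $Y$.

The referee starts in state *calm* and has these transitions:

| State | $\mathsf{next}$ | $\mathsf{pass}$ | $\mathsf{audit}$ | $\mathsf{quiz}$ |
|---|---|---|---|---|
| calm | calm | objecting | free | quiz mode |
| objecting | free | none | audit mode | free |

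In state *free*, it loops on all actions except $\mathsf x$ and $\mathsf y$, and makes no demands. In audit mode, it performs the handshakes and demands that the states do not match.

In quiz mode, it sets $\alpha=1$ if it is delegated $\mathsf{ask}_p$, and $\alpha=0$ otherwise. It sets $\beta$ likewise for $\mathsf{ask}_q$. It then performs the handshakes and demands:

- **(i)** if $k=0$, then $W\in\mathit{Init}$ implies $\alpha=0$, and $W\in\mathit{Bad}$ implies $\alpha=1$;
- **(ii)** if the triple is valid and $\alpha=d$, then $\beta=k$.

**From an invariant to a composition.** Given $J$, put $f(W,k)=k$ if $W\in J$, and $f(W,k)=1-k$ otherwise. Then:

> $(**)$ For a valid triple $(W_0,W_1,d)$, the values $f(W_0,0)$ and $f(W_1,1)$ are not both $d$.

For $d=0$, a violation would put the same word both inside and outside $J$. For $d=1$, it would contradict closure under $\to$.

Supervisor $p$ enables $P$ on $\mathsf{ask}_p$ iff $f(W,k)=0$. Supervisor $q$ enables $Q$ on $\mathsf{ask}_q$ iff $f(W_0,0)=d$. The behaviors $X$ and $Y$ are enabled exactly when they can execute the request.

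Supervisor $r$ sees both $X$ and $Y$, so it knows all these decisions. It gives $\mathsf{pass}$ to $R'$ if the states match, and to $R$ otherwise. It enables $R$ on all remaining requests.

Audit mode is entered only when the current states do not match, so its demand is met. Quiz mode is entered only if all rounds matched, so that $W=W_k$. Then $\alpha=f(W,k)$, which gives (i).

For (ii), let the triple be valid and $\alpha=d$. If $k=0$, then $f(W_0,0)=d$, so $\beta=0$. If $k=1$, then $f(W_0,0)\ne d$ by $(**)$, so $\beta=1$. The team is therefore a composition. It is finite-state if $J$ is regular.

**From a composition to an invariant.** Fix $(W,k)$ and a triple with $W_k=W$, and let $X$ and $Y$ spell them. We claim that $R$ is never enabled on $\mathsf{pass}$ along the way. At the first round in which it were, the plant could delegate to $R$, and the user could request an audit. The states match, so the audit would fail. Hence every $\mathsf{pass}$ goes to $R'$.

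Now let the user request the quiz. Give $\mathsf{ask}_p$ to $P$ if it is enabled, and otherwise to $R$, which must then be enabled. Treat $\mathsf{ask}_q$ likewise.

Up to the request $\mathsf{ask}_p$, the steps of $R$ and $R'$ depend only on the number of rounds. As $p$ does not see $Y$, the value $\alpha$ is a function $f(W,k)$. As $q$ does not see $X$, the value $\beta$ is a function of the triple and $\alpha$.

This $f$ satisfies $(**)$. Otherwise, the executions for $(W_0,0)$ and $(W_1,1)$ with the same valid triple would both have $\alpha=d$. They would then have the same $\beta$, whereas (ii) requires 0 in one and 1 in the other.

Put $J=\{W:f(W,0)=0\}$. By (i), it contains $\mathit{Init}$ and avoids $\mathit{Bad}$. Let $W\in J$ and $W\to W'$. Applying $(**)$ to $(W,W,0)$ gives $f(W,1)=1$. Applying it to $(W',W,1)$ then gives $f(W',0)=0$. So $J$ is an invariant.

**Conclusion.** A composition exists iff the machine does not halt in *no*, which is a $\Pi^0_1$-complete property. Machines halting in *yes* yield a finite-state composition, while machines halting in *no* yield no composition at all. These two sets of machines are recursively inseparable, so the finite-state problem is undecidable as well. ∎

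Theorems 6, 7 and 8 together prove Theorem 2.

## 6 Conclusions

Distributed synthesis is classically decidable when the players are linearly ordered by information [13, 14]. The information forks of Finkbeiner and Schewe [6] characterize the failure of this condition for arbitrary specifications. Further decidable cases arise when the order varies along a play [1], when specifications are local [10], or when processes on a tree exchange their entire causal past [7]. In the last setting, too, the cost is a tower whose height follows that of the tree.

Our supervisors may have permanently incomparable information, and the requirement that *somebody* serve each request is not local to any of them. Theorem 3 is what makes this requirement manageable: in a laminar architecture, it can always be divided down the tree. Theorem 8 shows that one crossing pair of zones destroys decidability, even though composition offers no global specification with which to encode a computation.

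Several techniques we use have precedents. Lemma 1 is a form of the rectangle argument from communication complexity [8], and a related conditional independence is used in stochastic control [11]. Nested knowledge sets and nested counters go back to work on multiplayer games [13], and hierarchical synthesis was developed further in [9]. Belief states were used in composition to compute supremal realizable target fragments [19]. The correlated inputs in Theorem 8 follow Pnueli and Rosner [14] and, more closely, the consensus game acceptors of Berwanger and van den Bogaard [2]. In those games a shared arena or specification supplies the correlation. Here the two sources are independent, and the audit forces a third supervisor to certify it.

Our classification concerns architectures whose slots may carry several behaviors. It does not settle every non-laminar pattern with exactly one behavior per supervisor, since $r$ operates at least two in Theorem 8. Nor does it cover hidden requests or behaviors with several operators. Locating the decidability boundary in those settings remains open.
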